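# ERROR BOUNDS AND THE SHAPE OF SOLUTION SETS IN CONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solvable scalar convex problem can always be replaced by one with the same solutions and a linear error bound. We show that in vector optimization the solution set itself limits the error bound. Consider a convex problem with $m$ objectives whose weakly efficient set is compact and consists of strictly efficient points, and suppose that a linear error bound holds. Then, wherever this set is a topological manifold of dimension $m-1$, the solution is a locally Lipschitz and delta-convex function of its objective value. For $m=2$ we characterize the arcs that are solution sets of such problems, and we bound their total curvature with a best possible constant. Finally, for any prescribed rate there is a solution arc in $\mathbb R^3$ such that no convex problem with this solution set, with any number of objectives, has an error bound at that rate. For continuous graphs in the plane, cubic growth can always be achieved, and this order is optimal.

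**Keywords.** Vector optimization, weakly efficient solution, well-posedness, error bounds, weak sharp minima, total curvature, delta-convex mapping.

## 1. Introduction

Let $F=(f_1,\dots,f_m)$ have finite convex components on $\mathbb R^n$, and let $C\subset\mathbb R^n$ be closed and convex. We study the problem

$$(\mathcal P)\qquad \min F(x)\quad\text{s.t. } x\in C.$$

A point $z\in C$ is weakly efficient if no $x\in C$ has $f_i(x)<f_i(z)$ for all $i$. The set $E_w$ of such points is always assumed to be nonempty and compact. By Deng [4], [5, Th. 2.1], this is equivalent to the level-coercivity of every $f_i$ on $C$.

Put $g(x)=\operatorname{dist}(F(x)\mid F(E_w))$. Deng [5, Th. 2.3] derived the well-posedness of $(\mathcal P)$ from the fact that, for every $\epsilon>0$, there is a finite $\tau(\epsilon)$ with

$$\operatorname{dist}(x\mid E_w)\le\tau(\epsilon)g(x)\quad\text{whenever } x\in C,\ \operatorname{dist}(x\mid E_w)\ge\epsilon. \tag{1}$$

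We let $\tau(\epsilon)$ denote the least such constant. We call $(\mathcal P)$ *sharp* if $\tau(\epsilon)$ is bounded, that is, if for some $\tau>0$

$$\operatorname{dist}(x\mid E_w)\le\tau g(x)\qquad\forall x\in C. \tag{2}$$

This is the weak sharp minimum property of [2, 6].

A *formulation* of a set $E\subset\mathbb R^n$ is a problem $(\mathcal P)$ with $E_w=E$. For scalar problems, the growth of $\tau(\epsilon)$ reflects the formulation only: a closed convex set $E$ minimizes $\operatorname{dist}(\cdot\mid E)$, for which $\tau=1$. Solution sets of vector problems need not be convex, so this device is unavailable. Two questions arise.

(a) What does sharpness say about the shape of $E_w$, and which sets have a sharp formulation?

(b) Can the growth of $\tau(\epsilon)$ always be brought below some universal rate by changing the formulation?

We treat (a) for *strict* problems, those in which every weakly efficient point is strictly efficient:

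$$z\in E_w,\quad x\in C,\quad F(x)\le F(z)\quad\Longrightarrow\quad x=z.$$

Strictness holds if all the $f_i$ are strictly convex. It also holds if $E_w$ contains no segment, since $\{x\in C\mid F(x)\le F(z)\}$ is a convex subset of $E_w$. For a strict problem, $F$ maps $E_w$ homeomorphically onto $F(E_w)$.

Earlier work mostly gives conditions on the data under which error bounds hold; see [6] for linear, [10] for piecewise linear, and [14] for strongly convex problems. Smoothness of $E_w$ is known for smooth strongly convex objectives under a rank condition [7]. In the direction taken here, Han [8, Th. 5.7] computes tangent cones of $E_w$ from an error bound when $F$ is linear. Pokorný and Rataj [11] obtain curvature measures for sublevel sets of differences of convex functions, under a subgradient condition stronger than an error bound. Our starting examples come from inverse parametric programming [1, 9]. We know of no earlier answer to (a) or (b).

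Section 2 shows that, for strict sharp problems, the inverse of $F|_{E_w}$ is locally Lipschitz and delta-convex wherever $E_w$ is an $(m-1)$-dimensional topological manifold. Section 3 answers (a) completely for strict problems with two objectives. Section 4 answers (b) for graphs over an interval, allowing any number of objectives. The optimal universal rate is $\epsilon^{-2}$ in $\mathbb R^2$, and there is none in $\mathbb R^3$.

Norms are Euclidean unless marked otherwise, $B(t,r)$ is a closed ball, $\mathbf 1=(1,\dots,1)$, and $\Lambda$ is the unit simplex in $\mathbb R^m$. We write $L$ for a Lipschitz constant of $F$ on $\operatorname{conv}E_w$. By level-coercivity, the convex set $U=F(C)+\mathbb R^m_+$ is closed, and for each $x\in C$ there is $z\in E_w$ with $F(z)\le F(x)$. A point $x\in C$ lies in $E_w$ exactly when $F(x)\in\partial U$.

## 2. Sharpness and regularity of $E_w$

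In this section $m\ge2$ and $k=m-1$. We first show that strictness alone gives no regularity beyond continuity. All our formulations will be verified by the following lemma.

**Lemma 2.1.** *Let $E\subset C$ be nonempty and compact, and suppose that $F(z)\le F(z')$ with $z,z'\in E$ implies $z=z'$. Suppose that for each $x\in C\setminus E$ there are $z\in E$ and $\rho(x)>0$ with $F(x)\ge F(z)+\rho(x)\mathbf 1$. Then $(\mathcal P)$ is a strict formulation of $E$, and $g\ge\rho$ on $C\setminus E$.*

*Proof.* Clearly $E_w\subset E$. Take $x$ and $z$ as in the hypothesis, and any $z'\in E$. Some index $i$ has $f_i(z')\le f_i(z)$, so $f_i(x)-f_i(z')\ge\rho(x)$. Hence $g(x)\ge\rho(x)$ and $F(x)\not\le F(z')$. Thus $z'$ is the only point of $C$ whose value is at most $F(z')$. □

The first assertion below is a vector version of a theorem of Baes, Diehl and Necoara [1]. The second is in the spirit of [9].

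**Proposition 2.2.** *Let $Q\subset\mathbb R^k$ be a convex body and let $\psi:Q\to\mathbb R^l$ be continuous. The graph of $\psi$ has a strict formulation with $k+1$ objectives. If the components of $\psi$ are differences of finite convex functions on $\mathbb R^k$, the formulation can be chosen sharp.*

*Proof.* We construct finite convex functions $h$ and $q$ such that $h(t,r)\ge q(t)$ on $C=Q\times\mathbb R^l$, with equality exactly on the graph.

Take $q(t)=\|t\|^2$. Let $h$ be the supremum of those affine functions

$$(t,r)\mapsto 2\langle s,t\rangle-\|s\|^2+\langle w,r\rangle+\beta,\qquad s\in Q,\ \|w\|\le1,\ \beta\in\mathbb R, \tag{3}$$

that do not exceed $q$ on the graph. Then $h$ is finite, $h\ge q$ on $C$, and $h=q$ on the graph. Suppose $d=r-\psi(s)\ne0$. For small $\eta>0$,

$$\eta\big(\langle d,\psi(t)-\psi(s)\rangle-\|d\|^2/2\big)\le\|t-s\|^2\qquad\forall t\in Q,$$

since the bracket is bounded and is negative near $s$. Hence $h(s,r)\ge q(s)+\eta\|d\|^2/2$.

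If $\psi_j=a_j-b_j$ with $a_j,b_j$ convex, take instead $q=\sum_j(a_j+b_j)$ and

$$h(t,r)=\sum_j\max\{r_j+2b_j(t),\,2a_j(t)-r_j\}=q(t)+\|r-\psi(t)\|_1.$$

In either case, choose $c_1,\dots,c_{k+1}\in\mathbb R^k$ whose convex hull contains a ball about $0$ of radius larger than the Lipschitz constant of $q$ on $Q$. Put $f_i(t,r)=h(t,r)+\langle c_i,t\rangle$. Distinct points of the graph have incomparable values, so Lemma 2.1 applies with $\rho=h-q$. □

We now prepare a converse to the second assertion. Let $v:\mathbb R^k\to\mathbb R$ be convex and $1$-Lipschitz. For $p\in[0,1]$ write

$$t_p=(1-p)t_0+pt_1,\qquad D(t_0,t_1,p)=(1-p)v(t_0)+pv(t_1)-v(t_p).$$

Let $\phi$ be continuous on an open set $\Omega\subset\mathbb R^k$, and put $\Phi(t)=(t,\phi(t))$. For a ball $B\subset\Omega$ and a constant $K\ge1$, consider the following property.

**(H)** For all $t_0,t_1\in B$ and $p\in[0,1]$ there is $t'\in\Omega$ with
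$$\|\Phi(t')-(1-p)\Phi(t_0)-p\Phi(t_1)\|\le K\,D(t_0,t_1,p).$$

In particular $\|t'-t_p\|\le KD$. The difficulty is that $t'$ need not equal $t_p$, so (H) does not visibly exclude vertical tangents.

Call a ball *flat* if, on that ball, $v$ differs from a linear function by a $1/(4K)$-Lipschitz function.

**Lemma 2.3.** *Assume (H).*

*(1) If $B(c,3r)\subset B$ is flat and $\omega=\operatorname{diam}\Phi(B(c,3r))$, then $\Phi$ is $(2\omega/r)$-Lipschitz on $B(c,r)$.*

*(2) There is $\sigma\in(0,1)$, depending only on $k$ and $K$, such that every ball of radius $r$ contains a flat ball of radius $3\sigma r$.*

*Proof.* (1) We use an iteration of Lyusternik–Graves type. On a flat ball, $KD(t_0,t_1,p)\le\|t_p-t_0\|/2$. Let $a_0,b\in B(c,r)$. Given $a_j\in B(b,2r)$ with $a_j\ne b$, apply (H) with

$$t_0=a_j,\qquad t_1=a_j+2r\frac{b-a_j}{\|b-a_j\|},\qquad p=\frac{\|b-a_j\|}{2r},$$

and set $a_{j+1}=t'$. Here $t_0,t_1\in B(c,3r)$ and $t_p=b$. Thus $\|a_{j+1}-b\|\le\|a_j-b\|/2$. Since $\omega\ge6r$,

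$$\|\Phi(a_{j+1})-\Phi(a_j)\|\le p\omega+\|a_j-b\|/2\le(\omega/r)\|a_j-b\|.$$

Sum over $j$ and use the continuity of $\Phi$.

(2) Otherwise, rescaling gives convex $1$-Lipschitz functions $v_j$ with $v_j(0)=0$ for which the unit ball contains no flat ball of radius $1/j$. A subsequence converges locally uniformly to a convex function $v_\infty$, which is differentiable at some $c$ with $\|c\|<1$. By [12, Th. 24.5], subgradients of $v_j$ at points tending to $c$ converge to $\nabla v_\infty(c)$. So $B(c,1/j)$ is flat for $v_j$ when $j$ is large, a contradiction. □

**Proposition 2.4.** *Under (H), $\phi$ is Lipschitz near the center of $B$.*

*Proof.* Let $B=B(\bar t,2R_0)$ and fix $t\in B(\bar t,R_0)$. For $0<r\le R_0$ put

$$M(r)=\frac1r\max_{s\in B(t,r)}\|\Phi(s)-\Phi(t)\|\ge1,\qquad v_r(w)=\frac{v(t+rw)-v(t)}r\quad(\|w\|\le1).$$

The functions $v_r$ are $1$-Lipschitz and vanish at $0$. They are continuous and nondecreasing in $r$. Set

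$$\eta=\frac{\sigma}{24K},\qquad A=\frac{250K}\sigma,\qquad\delta=\frac{\sigma}{10AK}\le\eta.$$

We claim that if $2r\le R\le R_0$ and $v_R-v_r\le\delta$, then

$$M(\eta r)\le AM(R)+M(r)/2. \tag{4}$$

Let $p=r/R$. For $s=t+rw\in B(t,r)$ put $t_1=t+Rw$. Then $D(t,t_1,p)=r(v_R(w)-v_r(w))\le\delta r$. So (H) gives a point $s'$ with

$$\|\Phi(s')-(1-p)\Phi(t)-p\Phi(t_1)\|\le K\delta r,\qquad\|s'-s\|\le K\delta r. \tag{5}$$

Choose a flat ball $B(c,3\sigma r)\subset B(t,r)$. By Lemma 2.3, $\Phi$ is $(4M(r)/\sigma)$-Lipschitz on $B(c,\sigma r)$. If $s\in B(c,\sigma r/2)$, then $s'\in B(c,\sigma r)$, and (5) yields

$$\|\Phi(s)-\Phi(t)\|\le rM(R)+K\delta r\big(1+4M(r)/\sigma\big)\le rS,\qquad S:=M(R)+\frac{M(r)}{2A}.$$

Applying Lemma 2.3 again, now to $B(c,\sigma r/2)$, we see that $\Phi$ is $(24S/\sigma)$-Lipschitz on $B(c,\sigma r/6)$.

Take $s=c$, with its points $t_1$ and $s'$, and let $a\in B(t,\eta r)$. Since $v$ is $1$-Lipschitz, $D(a,t_1,p)\le3\eta r$. So there is a point $s''$ with

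$$\|\Phi(s'')-(1-p)\Phi(a)-p\Phi(t_1)\|\le3K\eta r,\qquad\|s''-c\|\le4K\eta r=\sigma r/6.$$

Comparing with (5) and using $p\le1/2$, we get

$$\tfrac12\|\Phi(a)-\Phi(t)\|\le\frac{24S}\sigma\,5K\eta r+4K\eta r\le\tfrac12AS\eta r.$$

This proves (4).

It follows that

$$r\le R\le R_0,\quad v_R-v_r\le\delta\quad\Longrightarrow\quad M(r)\le2AM(R). \tag{6}$$

For $r\ge\eta R/2$ this holds because $rM(r)\le RM(R)$ and $2/\eta\le2A$. For smaller $r$ it follows by induction, on applying (4) with $r/\eta$ in place of $r$.

We finish by counting scales, as in quantitative stratification [3]. Fix $r\le R_0$. As long as $\|v_{R_j}-v_r\|_\infty>\delta$, choose $R_{j+1}\in(r,R_j)$ with $\|v_{R_j}-v_{R_{j+1}}\|_\infty=\delta$. By monotonicity, the functions $v_{R_j}$ are pairwise at distance at least $\delta$. By the Arzelà–Ascoli theorem, their number is at most some $N=N(k,\delta)$. Now (6) gives

$$M(r)\le(2A)^NM(R_0)\le(2A)^N\operatorname{diam}\Phi(B)/R_0.$$

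This bound is independent of $t$ and $r$. □

We return to a strict problem $(\mathcal P)$. Identify $\mathbb R^k$ with $\mathbf 1^\perp\subset\mathbb R^m$, and put

$$v(t)=\min_{x\in C}\max_i\,(f_i(x)-t_i),\qquad y(t)=t+v(t)\mathbf 1.$$

Then $v$ is convex and $1$-Lipschitz, and $y$ parametrizes $\partial U$. Let $\Omega$ be the interior of $\{t\mid y(t)\in F(E_w)\}$. For $t\in\Omega$, let $\phi(t)$ be the solution with value $y(t)$. By invariance of domain, $\phi(\Omega)$ is exactly the set of points near which $E_w$ is a topological $k$-manifold without boundary.

**Theorem 2.5.** *Let $(\mathcal P)$ be strict and sharp. Every point of $\Omega$ has a neighborhood on which $\phi$ is bi-Lipschitz and satisfies, for some constant $K'$,*

$$\|\phi(t_p)-(1-p)\phi(t_0)-p\phi(t_1)\|\le K'D(t_0,t_1,p). \tag{7}$$

Inequality (7) says that $K'v+\langle w,\phi\rangle$ is convex for every unit vector $w$. Thus $\phi$ is locally delta-convex in the sense of [15], and its components are locally differences of convex functions.

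*Proof.* Let $\lambda\in\Lambda$ support $U$ at $y(t)$, where $t\in\Omega$. Suppose $\lambda_i=0$. A small increase of the $i$th coordinate of $y(t)$ then gives a point of $\partial U$, and hence of $F(E_w)$, contrary to strictness. By compactness, on a given ball $B'\subset\Omega$ all supporting weights satisfy $\lambda_i\ge c$ for some $c>0$.

Let $t_0,t_1\in B'$, $x=(1-p)\phi(t_0)+p\phi(t_1)$, and $D=D(t_0,t_1,p)$. By convexity, the vector $w=y(t_p)+D\mathbf 1-F(x)$ is nonnegative. A weight supporting $U$ at $y(t_p)$ gives $\lambda^Tw\le D$, so $\|w\|\le D/c$. Therefore

$$g(x)\le\|F(x)-y(t_p)\|\le K_1D,\qquad K_1=\sqrt m+1/c.$$

Let $z\in E_w$ be nearest to $x$, and write $F(z)=y(t')$. By (2),

$$\|z-x\|\le\tau K_1D,\qquad\|t'-t_p\|\le(1+L\tau)K_1D. \tag{8}$$

If $t_0,t_1$ lie in a sufficiently small ball $B$ concentric with $B'$, then $t'\in B'$ and $z=\phi(t')$. Thus (H) holds.

By Proposition 2.4, $\phi$ is Lipschitz near the center of $B$. Its inverse is $F$ followed by a projection, and is Lipschitz too. On a still smaller ball, (7) follows from (8) and the inequality $\|\phi(t_p)-x\|\le\|\phi(t_p)-\phi(t')\|+\|z-x\|$. □

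Although (2) only bounds the distance to the whole solution set, it therefore locates each individual solution.

**Corollary 2.6.** *Let $(\mathcal P)$ be strict and sharp, and let $\bar z\in\phi(\Omega)$. There is $\tau'$ such that $\|x-z\|\le\tau'\|F(x)-F(z)\|$ for all $x\in C$ and $z\in E_w$ near $\bar z$.*

*Proof.* Let $z'\in E_w$ be nearest to $x$. Then $\|x-z'\|\le\tau\|F(x)-F(z)\|$. Since $F$ is locally Lipschitz, $\|F(z')-F(z)\|$ is at most a constant times $\|F(x)-F(z)\|$. By Theorem 2.5, so is $\|z'-z\|$. □

**Example 2.7.** Without strictness, the set of solutions need not depend on the value in a Lipschitz way. Let $C=[-1,1]^2$, $h(t,r)=\max\{|t|,r^2\}$, and $F=(h+2t,h-2t)$. Then $E_w=\{(t,r)\in C\mid r^2\le|t|\}$, and $g\ge h-|t|\ge\operatorname{dist}(\cdot\mid E_w)$. The problem is sharp, but the solutions with value $F(t,0)$ form the segment $\{t\}\times[-\sqrt{|t|},\sqrt{|t|}]$.

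## 3. Total curvature and a criterion for two objectives

For two objectives the analysis can be made global. Let $\Gamma$ be a rectifiable arc with arclength parametrization $\gamma$. Its *total curvature* $\Theta(\Gamma)$ is the essential variation of $\gamma'$ in the Euclidean norm. We put $\Theta=\infty$ for nonrectifiable arcs. A corner with turning angle $\vartheta$ contributes $2\sin(\vartheta/2)$. The other usual convention counts $\vartheta$ and changes $\Theta$ by a factor of at most $\pi/2$; see [13].

We call $\Gamma$ *separated* if for each $t$ there is $\nu\in\mathbb R^n$ with

$$\frac{\langle\nu,\gamma(s)-\gamma(t)\rangle}{s-t}\ge1\qquad\forall s\ne t. \tag{9}$$

Thus a hyperplane through each point cuts the arc transversally into its past and its future. Graphs of Lipschitz maps on an interval are separated.

Let $(\mathcal P)$ be strict with $m=2$, and suppose that $E_w$ is not a point. Then $F(E_w)$ is the set of minimal points of $U$, which is the graph of a continuous, convex, strictly decreasing function on a compact interval. In this section $y:[0,\ell]\to\mathbb R^2$ denotes its arclength parametrization. Its right derivative is

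$$y'=(\sin\theta,-\cos\theta),$$

where $\theta$ is nondecreasing and right-continuous, and $0<\theta<\pi/2$ on $(0,\ell)$. The vector $\lambda(t)=(\cos\theta(t),\sin\theta(t))$ supports $U$ at $y(t)$. Let $\phi(t)$ be the solution with value $y(t)$. Then $\phi$ parametrizes $E_w$ as an arc from the minimizer of $f_1$ to that of $f_2$.

**Lemma 3.1.** *If this problem is sharp, then $\phi$ is bi-Lipschitz on $[0,\ell]$. If $\phi$ is differentiable at $t\in(0,\ell)$, then*

$$\operatorname{dist}\big(\phi(s)-\phi(t)\mid\mathbb R\phi'(t)\big)\le\tau\,\lambda(t)^T(y(s)-y(t))\qquad\forall s. \tag{10}$$

*Proof.* Let $0<t<\ell$ and $x_p=\phi(t)+p(\phi(s)-\phi(t))$. The distance from $F(x_p)\in U$ to $\partial U$ is at most its distance to the supporting line at $y(t)$. Near $y(t)$, the set $\partial U$ coincides with $F(E_w)$. So for small $p>0$, convexity and (2) give

$$\operatorname{dist}(x_p\mid E_w)\le\tau p\,\lambda(t)^T(y(s)-y(t)). \tag{11}$$

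Fix $a\in[0,\ell)$. Choose $s\in(a,\ell)$ so close to $a$ that $L\tau(\theta(s)-\theta(a))\le\frac12\cos\theta(s)$. For $t\in(a,s)$,

$$\lambda(t)^T(y(s)-y(t))\le(s-t)(\theta(s)-\theta(a)),\qquad f_2(x_p)\le y_2(t)-p(s-t)\cos\theta(s).$$

Let $\phi(t')$ be a point of $E_w$ nearest to $x_p$. By (11),

$$y_2(t')\le f_2(x_p)+L\operatorname{dist}(x_p\mid E_w)\le y_2(t)-\tfrac p2(s-t)\cos\theta(s).$$

Hence $t'-t\ge\frac p2(s-t)\cos\theta(s)$. Also $\|\phi(t')-\phi(t)\|\le2p\operatorname{diam}E_w$. Letting $p\downarrow0$, we obtain

$$\liminf_{t'\downarrow t}\frac{\|\phi(t')-\phi(t)\|}{t'-t}\le\frac{4\operatorname{diam}E_w}{(s-t)\cos\theta(s)}\qquad\forall t\in(a,s).$$

Since $\phi$ is continuous, this bound on its lower Dini derivative makes it Lipschitz on $[a,(a+s)/2]$. Interchanging the objectives gives the same conclusion to the left of each $a\in(0,\ell]$. By compactness, $\phi$ is Lipschitz. In the other direction, $L\|\phi(s)-\phi(t)\|\ge\|y(s)-y(t)\|\ge|s-t|/\sqrt2$.

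If $\phi'(t)$ exists, the points of $E_w$ within $O(p)$ of $\phi(t)$ therefore lie within $o(p)$ of the tangent line. Divide (11) by $p$ and let $p\downarrow0$ to get (10). □

**Theorem 3.2.** *An arc $\Gamma\subset\mathbb R^n$ has a strict sharp formulation with two objectives if and only if it has finite total curvature and is separated. Every such formulation satisfies*

$$\Theta(\Gamma)\le L\tau\,\Theta(F(\Gamma))\le\frac\pi2L\tau. \tag{12}$$

*Proof.* [*The inequality*]: Put $\kappa=L\tau$. Call $t\in(0,\ell)$ regular if $\phi'(t)$ exists and $\theta$ is continuous at $t$. Almost every $t$ is regular. At such points put $T=\phi'/\|\phi'\|$.

Let $t$ be regular. Let $\alpha$ be the angle between $T(t)$ and $(\phi(s)-\phi(t))/(s-t)$, and let $\alpha'$ be the angle between $y'(t)$ and $(y(s)-y(t))/(s-t)$. By (10),

$$\sin\alpha\le\kappa\sin\alpha'.$$

Suppose $\kappa|\theta(s)-\theta(t)|<1$. As $s$ moves towards $t$, the angle $\alpha$ varies continuously, never equals $\pi/2$, and tends to $0$. Thus $\alpha\le\arcsin(\kappa\alpha')$. If $s$ is regular too, the same estimate holds at $s$, and the two angles $\alpha'$ add up to $|\theta(s)-\theta(t)|$. Since $\arcsin$ is superadditive,

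$$\|T(s)-T(t)\|\le\arcsin\big(\kappa|\theta(s)-\theta(t)|\big). \tag{13}$$

Let $0<\epsilon<1/\kappa$. Finitely many points divide $(0,\ell)$ into open intervals on which $\theta$ oscillates by at most $\epsilon$. On each interval, (13) bounds the variation of $T$ by $\kappa(1+o(1))$ times that of $y'$, uniformly as $\epsilon\to0$. In particular, $T$ has bounded variation, and has one-sided limits $T_\pm$ at each division point $t$. To obtain (12), it remains to show that

$$\|T_+-T_-\|\le\kappa\|y'_+-y'_-\|. \tag{14}$$

Let $\vartheta$ be the angle between $T_-$ and $T_+$, and $\vartheta'$ the angle between $y'_-$ and $y'_+$. Let $\phi(t\pm\rho_\pm)$ be the points at arclength $r$ from $\phi(t)$. By Lemma 3.1, $\rho_\pm$ are comparable to $r$. As $r\to0$,

$$\phi(t\pm\rho_\pm)=\phi(t)\pm rT_\pm+o(r),\qquad y(t\pm\rho_\pm)=y(t)\pm\rho_\pm y'_\pm+o(r).$$

In (10), take $s=t\pm\rho_\pm$ and let the base point tend to $t$ through regular points on the opposite side. Adding the two resulting inequalities gives

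$$2r\sin\vartheta\le\tau(\rho_++\rho_-)\sin\vartheta'+o(r).$$

The Lipschitz property of $F$, applied to the two points $\phi(t\pm\rho_\pm)$, gives

$$(\rho_++\rho_-)\cos(\vartheta'/2)\le2Lr\cos(\vartheta/2)+o(r).$$

The second inequality shows that $\cos(\vartheta/2)>0$. Together they give $\sin(\vartheta/2)\le\kappa\sin(\vartheta'/2)$, which is (14).

[*Necessity of separation*]: By Lemma 3.1, it suffices to prove (9) with $\phi$ in place of $\gamma$. Fix $t$ and put $z=\phi(t)$. Let $Z_+$ and $Z_-$ be the closed convex hulls of the quotients $(\phi(s)-\phi(t))/(s-t)$ for $s>t$ and for $s<t$. Both are compact, and one is empty if $t$ is an endpoint.

The function $y_2$ is convex and strictly decreasing, so its difference quotients for $s>t$ are bounded above by a negative constant. Since $f_2'(z;x-z)\le f_2(x)-f_2(z)$ and $f_2'(z;\cdot)$ is sublinear, $f_2'(z;\cdot)$ is negative on $Z_+$. Similarly $f_1'(z;\cdot)$ is negative on $-Z_-$.

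If $0\in\operatorname{conv}(Z_+\cup Z_-)$, then some $d\in Z_+$ is a positive multiple of an element of $-Z_-$. This $d$ is tangent to $C$ at $z$, and both objectives have negative derivative along it. That contradicts $z\in E_w$. Strict separation of $0$ from $\operatorname{conv}(Z_+\cup Z_-)$ now gives (9).

[*Sufficiency*]: Let $\gamma:[0,b]\to\Gamma$ be the arclength parametrization. Let $T$ be its right derivative, and its left derivative at $b$. Put

$$\omega(t)=t+\operatorname{Var}(T;[0,t]).$$

We first choose $\nu$ continuously. Given $t_0$, take $\nu_0$ for which the quotients in (9) at $t_0$ are at least $2$. Then $\langle\nu_0,T\rangle\ge1$ on an interval $I$ that is a neighborhood of $t_0$ in $[0,b]$. For $t$ sufficiently near $t_0$, the vector $\nu_0$ satisfies (9): by integration if $s\in I$, and by uniform continuity otherwise. A partition of unity therefore gives a continuous field $\nu(t)$ satisfying (9), and a number $\delta>0$ such that $\langle\nu(t),T(s)\rangle\ge1$ whenever $|s-t|\le\delta$.

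Put $N=\max\|\nu\|$, $c=1/(2N)$, and

$$X(t)=\Big\{\frac{\nu(t)}{\langle\nu(t),T(t)\rangle}+w\ \Big|\ w\perp T(t),\ \|w\|\le c\Big\}.$$

Each $\xi\in X(t)$ has $\langle\xi,T(t)\rangle=1$ and $\|\xi\|\le N+1$. It satisfies (9) with $c$ in place of $1$, and $\langle\xi,T(s)\rangle\ge c$ for $|s-t|\le\delta$.

Let $K=\max\{(N+1)/c,\ 1/(c\delta)\}$. Then $e^{-Ku}\le\max\{c,1-(N+1)u\}$ for all $u\ge0$. We claim that, for $\xi\in X(t)$ and any interval $I\subset[0,b]$ with $t$ as an endpoint,

$$\int_Ie^{-K|\omega(r)-\omega(t)|}dr\le\int_I\langle\xi,T(r)\rangle\,dr\le\int_Ie^{K|\omega(r)-\omega(t)|}dr. \tag{15}$$

Since $|\langle\xi,T(r)\rangle-1|\le(N+1)|\omega(r)-\omega(t)|$, the right inequality holds pointwise. So does the left one if $|I|\le\delta$. If $|I|>\delta$, the left integral is at most $1/K\le c\delta$, while the middle one is at least $c|I|$. This proves (15).

Define

$$a_1=e^{K\omega},\quad a_2=-e^{K(\omega(b)-\omega)},\qquad u_1(t)=\int_0^ta_1,\quad u_2(t)=\int_t^b|a_2|.$$

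Then (15) says that, for $i=1,2$ and all $s$, $t$ and $\xi\in X(t)$,

$$u_i(s)\ge u_i(t)+a_i(t)\langle\xi,\gamma(s)-\gamma(t)\rangle. \tag{16}$$

With $z_1=\gamma(0)$, $z_2=\gamma(b)$ and $C=\mathbb R^n$, put

$$f_i(x)=\max\Big\{\|x-z_i\|,\ \sup_{t,\ \xi\in X(t)}\big[u_i(t)+a_i(t)\langle\xi,x-\gamma(t)\rangle\big]\Big\}.$$

These functions are finite and convex. By (16) and $|a_i|\ge1$, we have $f_i\circ\gamma=u_i$. So distinct points of $\Gamma$ have incomparable values.

Let $x\in\mathbb R^n$. Write $d=x-\gamma(t)$, let $d^\perp$ be its component orthogonal to $T(t)$, and put $\beta=\langle\nu(t),d\rangle/\langle\nu(t),T(t)\rangle$. Then $\|d\|\le|\beta|+(N+1)\|d^\perp\|$. The extreme values of $\langle\xi,d\rangle$ on $X(t)$ are $\beta\pm c\|d^\perp\|$. Hence

$$f_i(x)\ge u_i(t)+\frac c{N+1}\|x-\gamma(t)\| \tag{17}$$

holds for $i=1$ if $\beta\ge0$, and for $i=2$ if $\beta\le0$. Because $f_i\ge\|\cdot-z_i\|$, it also holds for $i=1$ if $t=0$, and for $i=2$ if $t=b$.

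The continuous function $t\mapsto\langle\nu(t),x-\gamma(t)\rangle$ vanishes somewhere, or is negative at $0$, or is positive at $b$. In each case some $t$ satisfies (17) for both objectives. Lemma 2.1 shows that this is a strict sharp formulation of $\Gamma$. □

**Remark.** (1) Equality holds throughout (12) when $C$ is the unit disc and $F$ is the identity. Here $E_w$ is a quarter circle and $L=\tau=1$.

(2) Linear problems with polyhedral constraints are sharp [6]. For a strict one with two objectives, (12) bounds the total turning of the efficient edge path independently of the numbers of variables and constraints.

For graphs of moderate slope, total curvature determines the best attainable value of $L\tau$ up to absolute constants.

**Corollary 3.3.** *Let $\Gamma$ be the graph of a $1$-Lipschitz map $\psi:[0,1]\to\mathbb R^{n-1}$. Let $\kappa(\Gamma)$ be the infimum of $L\tau$ over its strict sharp formulations with two objectives. Then*

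$$\tfrac2\pi\Theta(\Gamma)\le\kappa(\Gamma)\le3\Theta(\Gamma)+4.$$

*Proof.* The lower bound is (12). For the upper bound we may assume $\Theta(\Gamma)<\infty$. If $\|a\|,\|b\|\le1$ and $\vartheta$ is the angle between $(1,a)$ and $(1,b)$, then

$$\|a-b\|\le\|(1,a)\wedge(1,b)\|\le2\sin\vartheta\le4\sin(\vartheta/2).$$

So $V=\operatorname{Var}\psi'\le2\Theta(\Gamma)$. Let $q'(t)=\operatorname{Var}(\psi';[0,t])$, and extend $q$ and $\psi$ to $\mathbb R$ along their end tangents. The function $q-\langle w,\psi\rangle$ is convex for $\|w\|\le1$. Hence $h(t,r)=q(t)+\|r-\psi(t)\|$ is convex.

Take $F=(h+t,\ h-(V+1)t)$ on $[0,1]\times\mathbb R^{n-1}$. By Lemma 2.1, this is a strict formulation of $\Gamma$ satisfying (2) with $\tau=1$. Moreover $L\le\sqrt2(V+1+\sqrt2)\le3\Theta(\Gamma)+4$. □

**Example 3.4.** The graph of $t^3\sin(1/t)$ over $[0,1]$ is a $C^1$ arc of infinite total curvature, and it contains no segment. It has formulations with two objectives by Proposition 2.2. By Theorem 3.2, none of them is sharp.

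## 4. Growth of $\tau(\epsilon)$ under reformulation

We turn to question (b). Extra objectives can increase $g$, so the lower bounds must hold for every $m$. The next lemma provides the required estimate.

**Lemma 4.1.** *Let $\gamma:[0,1]\to\Gamma$ parametrize an arc containing no segment, and let $(\mathcal P)$ be any formulation of $\Gamma$. There are a nondegenerate compact interval $J$ and monotone functions $\sigma_1,\dots,\sigma_m:J\to\mathbb R$ such that every $f_i\circ\gamma$ is monotone on $J$ and*

$$g\big((1-p)\gamma(s)+p\gamma(t)\big)\le p\,\|F(\gamma(t))-F(\gamma(s))\|\sum_i|\sigma_i(t)-\sigma_i(s)| \tag{18}$$

*for all $s,t\in J$ and $p\in[0,1]$.*

*Proof.* The minimizers of $f_i$ on $C$ form a convex subset of $\Gamma$, and hence a single point $\gamma(t_i)$. The $t_i$ are not all equal, since strictness would then reduce $\Gamma$ to a point. Choose $J\subset(\min t_i,\max t_i)$ containing no $t_i$.

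For each $i$, choose $j$ such that $J$ lies between $t_i$ and $t_j$. The solution set of the problem with objectives $(f_i,f_j)$ lies in $\Gamma$, so that problem is strict. By the description preceding Lemma 3.1, its solution set is the subarc from $\gamma(t_i)$ to $\gamma(t_j)$, and $f_i$ is monotone along it. The same description, with $\sigma_i=\tan\theta$, gives a positive monotone function $\sigma_i$ on $J$ such that $\gamma(s)$ minimizes $f_i+\sigma_i(s)f_j$ on $C$.

Put $x=(1-p)\gamma(s)+p\gamma(t)$, $\Delta=F(\gamma(t))-F(\gamma(s))$, and $\bar y=F(\gamma(s))+p\Delta$. Choose $z\in E_w$ with $F(z)\le F(x)\le\bar y$. Using the minimality first of $\gamma(s)$ and then of $\gamma(t)$, we get

$$\begin{aligned}0\le f_i(x)-f_i(z)&\le\bar y_i-f_i(z)+\sigma_i(s)(\bar y_j-f_j(z))\\&\le p(\Delta_i+\sigma_i(s)\Delta_j)\le p(\sigma_i(s)-\sigma_i(t))\Delta_j.\end{aligned}$$

Summing over $i$ gives (18). □

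Below, *generic* means belonging to a residual set for the uniform norm, and rates refer to $\epsilon\downarrow0$. Every graph in the theorem has a formulation, by Proposition 2.2.

**Theorem 4.2.** *Let $\chi:(0,1)\to(0,\infty)$.*

*(1) The graph of every continuous $\psi:[0,1]\to\mathbb R$ has a formulation with two objectives and $\tau(\epsilon)=O(\epsilon^{-2})$.*

*(2) If $\chi(\epsilon)=o(\epsilon^{-2})$, then the graph of a generic continuous $\psi:[0,1]\to\mathbb R$ has no formulation, with any number of objectives, for which $\tau(\epsilon)=O(\chi(\epsilon))$.*

*(3) For arbitrary $\chi$, the graph of a generic continuous $\psi:[0,1]\to\mathbb R^2$ has no formulation, with any number of objectives, for which $\tau(\epsilon)=O(\chi(\epsilon))$.*

*Proof.* Write $\gamma(t)=(t,\psi(t))$, and let $\Gamma$ be the graph.

(1) Use the formulation built from (3), and let $H>0$ bound the oscillation of $\psi$. Let $(s,r)\in C$ be at distance $d>0$ from $\Gamma$. By symmetry, assume that it lies above $\Gamma$. Then $\psi(t)\le r-d/2$ for $|t-s|\le d/2$, and so $\psi(t)-r+d/2\le H$ for all $t$. With $w=\min\{1,d^2/(4H)\}$ we obtain

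$$w(\psi(t)-r+d/2)\le(t-s)^2\qquad\forall t\in[0,1].$$

The corresponding function (3) is admissible, so $g(s,r)\ge h(s,r)-q(s)\ge wd/2$. Thus $\tau(\epsilon)\le\max\{2,8H/\epsilon^2\}$.

For (2) and (3), note that a generic graph contains no segment. For every rational interval $I\subset[0,1]$ and every positive integer $N$, we define an open dense set $O_{I,N}$ of maps $\psi$. We then consider a map that belongs to all these sets and whose graph contains no segment. Given a formulation of this graph, we take $I\subset J$, with $J$ as in Lemma 4.1. Constants $K$ depend on the formulation but not on $N$.

(2) Let $O_{I,N}$ consist of those $\psi$ for which there are $\epsilon<1/N$, $p\in(0,1)$, and disjoint intervals $[s_j,t_j]\subset I$, $j=1,\dots,M$, such that

$$\frac p{M^2}<\frac{\epsilon}{N\chi(\epsilon)},\qquad\operatorname{dist}(x_j\mid\Gamma)>\epsilon\quad\text{for all } x_j=(1-p)\gamma(s_j)+p\gamma(t_j).$$

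This set is open. To prove density, first approximate a given map by one that is constant on a subinterval of $I$ of length $b$. Fix a small height $\eta$. On that subinterval add $M=\lfloor b/(8\epsilon)\rfloor$ copies of the following pattern: a zero stretch of length $4\epsilon$, followed by a symmetric triangular tooth of base $4\epsilon$ and height $\eta$.

Let $s_j$ be the middle of the $j$th zero stretch, let $t_j=s_j+4\epsilon$, and let $p=2\epsilon/\eta$. The point $x_j$ lies at height $2\epsilon$ above that stretch, with abscissa $s_j+4p\epsilon$. For small $\epsilon$ its distance from the graph exceeds $\epsilon$. Also $p/M^2=O(\epsilon^3)=o(\epsilon/\chi(\epsilon))$. This proves density.

Now consider a formulation. By monotonicity, each of the last two factors in (18), evaluated on $[s_j,t_j]$, has sum over $j$ at most $K$. By the Cauchy–Schwarz inequality, their product is at most $K^2/M^2$ for some $j$. For that $j$,

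$$\tau(\epsilon)\ge\frac{\epsilon}{g(x_j)}\ge\frac{N\chi(\epsilon)}{K^2}.$$

Since $N$ is arbitrary and $\epsilon<1/N$, statement (2) follows.

(3) Let $O_{I,N}$ consist of those $\psi$ for which there are $\epsilon<1/N$ and $s<t<u$ in $I$ such that

$$\|\gamma(u)-\gamma(s)\|<\frac\epsilon{N\chi(\epsilon)},\qquad\operatorname{dist}(x\mid\Gamma)>\epsilon\quad\text{for } x=\tfrac12(\gamma(s)+\gamma(t)).$$

This set is open. To prove density, again make $\psi$ constant on a subinterval of $I$. Take $\epsilon$ small and add $2\epsilon(\cos\alpha,\sin\alpha)$. Here $\alpha$ increases continuously from $0$ to $2\pi$ on an interval $[s,u]$ in the middle of that subinterval, and is constant on each side of $[s,u]$.

Choose $t$ with $\alpha(t)=\pi$. Then $x$ lies on the axis of the resulting helical turn, at distance greater than $\epsilon$ from the graph. The quantity $\|\gamma(u)-\gamma(s)\|=u-s$ can be made as small as we wish. This proves density.

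For any formulation, the monotonicity of the $f_i\circ\gamma$ on $J$ gives

$$\|F(\gamma(t))-F(\gamma(s))\|\le\|F(\gamma(u))-F(\gamma(s))\|\le L\|\gamma(u)-\gamma(s)\|.$$

By (18), $g(x)\le K\epsilon/(N\chi(\epsilon))$. Hence $\tau(\epsilon)\ge N\chi(\epsilon)/K$ with $\epsilon<1/N$, and $N$ is arbitrary. □
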